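# Exact stepsize conditions for an explicit algorithm for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The explicit algorithm of Bello Cruz and Iusem applies to variational inequalities with an everywhere defined maximal monotone operator and a convex constraint having a Slater point. It averages points generated by normalized steps with square summable stepsizes $\beta_k$. We study it under the weaker rule $\beta_k\to0$, $\sum\beta_k=\infty$, which allows these points to be unbounded. In finite dimension, the averages still approach the solution set whenever it is nonempty and bounded, with no Lipschitz, growth or coerciveness assumption. In Hilbert spaces, we find the necessary and sufficient condition on the stepsizes for weak convergence on all problems that have a unique solution and remain solvable under small constant perturbations of the operator. For $\beta_k=(k+1)^{-a}$ with $0<a\le1$, it reads $a>1/4$. For convergence on all solvable problems, square summability is necessary, already in $\mathbb R^3$.

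**Keywords:** Divergent series rule, Ergodic convergence, Maximal monotone operators, Relaxed projections, Variational inequalities.

**Mathematics Subject Classification:** 47H05, 47J20, 65K15.

## 1 Introduction

Consider a real Hilbert space $\mathcal H$, a nonempty closed convex set $C\subseteq\mathcal H$, and a maximal monotone operator $T:\mathcal H\to\mathcal P(\mathcal H)$ with nonempty values. Every continuous monotone map of $\mathcal H$ into itself is such an operator. The problem VIP$(T,C)$ asks for $x^*\in C$ and $u^*\in T(x^*)$ with

$$\langle u^*,x-x^*\rangle\ge0\qquad\forall x\in C.$$

We write $S(T,C)$, or just $S$, for the set of these points $x^*$.

The simplest iteration for this problem is

$$y^{k+1}=P_C(y^k-\alpha_ku^k),\qquad u^k\in T(y^k),\tag{1}$$

where $P_C$ is the orthogonal projection onto $C$. It need not converge. However, Bruck [7] proved that the averages

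$$x^k=\frac1{\sigma_k}\sum_{j<k}\alpha_jy^j,\qquad \sigma_k=\sum_{j<k}\alpha_j,\tag{2}$$

converge weakly to a solution if $S\ne\emptyset$, $\sum\alpha_k=\infty$ and $\sum\|\alpha_ku^k\|^2<\infty$.

Bello Cruz and Iusem [5] gave a fully explicit method of this type for

$$C=\{x\in\mathcal H: g(x)\le0\},\tag{3}$$

where $g:\mathcal H\to\mathbb R$ is convex and continuous, $\partial g$ is bounded on bounded sets, and a point $w$ with $g(w)<0$ is known. We keep these assumptions. Following Fukushima [11], their method projects only onto halfspaces. Both its steps and its averages use the normalized coefficients

$$\alpha_k=\frac{\beta_k}{\max\{1,\|u^k\|\}},\tag{4}$$

where the positive numbers $\beta_k$ are chosen in advance and satisfy

$$\sum_{k}\beta_k=\infty,\qquad\sum_{k}\beta_k^2<\infty.\tag{5}$$

As in [5], we call this method Algorithm A. Theorem 2 of [5] gives weak convergence of $\{x^k\}$ to a solution when $S\neq\emptyset$ and $T$ is point-to-point, continuous and bounded on bounded sets.

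### 1.1 The divergent series rule

For convex minimization in $\mathbb R^n$ with a nonempty bounded set of minimizers, the normalized subgradient method approaches that set under the weaker rule

$$\beta_k>0,\qquad\lim_{k\to\infty}\beta_k=0,\qquad\sum_k\beta_k=\infty;\tag{6}$$

see [16]. We ask whether the same is true of Algorithm A for monotone operators.

If the feasible set and the operator are bounded, the use of (6) with averaging goes back to Nemirovski and Yudin [12]. Alber [1] studied averaged projection methods under (6) for minimization in Banach spaces, and considered monotone operators as well. For unbounded problems, [5], [7] and the splitting extension [4] use square summability to keep $\{y^k\}$ bounded. Another way to control the iterates is to change the method, by regularization [2], [8] or by anchored projections [9]. Here the method is left unchanged.

Under (6), the sequence $\{y^k\}$ can be unbounded even when the solution is unique. Take $C=\mathcal H=\mathbb C$, $T(y)=iy$, $|y^0|=1$ and $\beta_k=(k+1)^{-a}$ with $0<a<1/2$. Then $ix^k=(y^0-y^k)/\sigma_k$. With $\alpha_k=\beta_k$, both $|y^k|$ and $|x^k|$ grow faster than any power of $k$. With (4), $|y^k|$ is of order $k^{1/2-a}$ and $\sigma_k$ is of order $k^{1/2}$. So the normalization makes $x^k$ tend to the solution, although $|y^k|\to\infty$. This computation depends on the linearity of $T$ and on the absence of constraints.

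### 1.2 The new results

In finite dimension the behavior just described is general. Theorem 1 shows that under (6) all cluster points of $\{x^k\}$ are solutions, and that $\operatorname{dist}(x^k,S)\to0$ if $S$ is nonempty and bounded. In the latter case the problem is the product of an unconstrained linear rotation, possibly trivial, and a problem on which the iterates stay bounded. We know of no earlier result of this kind for general monotone operators on unbounded sets.

In infinite dimension the answer depends on the numbers

$$B_k=1+\sum_{j<k}\beta_j^2,\qquad s_k=\sum_{j<k}\frac{\beta_j}{\sqrt{B_j}},\qquad\varepsilon_k=\frac{B_k}{s_k}.\tag{7}$$

**Definition 1.** *VIP$(T,C)$ is stable if VIP$(T-v,C)$ has a solution for every $v$ in some neighborhood of $0$.*

In finite dimension, stability is equivalent to $S$ being nonempty and bounded (Chapter 12 of [15]).

For solvable problems, Theorem 2 bounds the restricted gap of $x^k$ by a multiple of $\varepsilon_k$. Theorem 3 gives one stable problem, with a skew linear operator and a unique solution, on which the distance to the solution is exactly of order $\varepsilon_k$ for every rule (6) that is not square summable. For $\beta_k=(k+1)^{-a}$ with $0<a<1/2$, this order is $k^{1/2-2a}$.

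Together with Proposition 5 and [5], these results give the following classification. Assume (6), and consider the operators allowed in [5]. Then $\{x^k\}$ converges weakly to a solution, for all problems of a class and all starting points, if and only if the corresponding condition holds.

| Class of problems | Condition | For $\beta_k=(k+1)^{-a}$, $0<a\le1$ |
|---|---|---|
| Unique solution, $\dim\mathcal H<\infty$ | none | every $a$ |
| Unique solution and stable, any $\mathcal H$ | $\varepsilon_k\to0$ | $a>1/4$ |
| Unique solution, any $\mathcal H$ | $\sum\beta_k^2<\infty$ | $a>1/2$ |
| Solvable, $\dim\mathcal H<\infty$ or any $\mathcal H$ | $\sum\beta_k^2<\infty$ | $a>1/2$ |

When $S$ is bounded but has more than one point, we do not claim that (6) gives convergence to a single solution.

Section 2 contains the facts on monotone operators that we need, including a criterion for splitting off a rotation. Section 3 recalls the algorithm and derives its basic estimates. The convergence theorems are proved in Section 4, and the negative results in Section 5.

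## 2 Preliminary results

We write $G(\cdot)$ for the graph of an operator, $N_C$ for the normal cone operator of $C$, and $M:=T+N_C$. The letter $c$ denotes positive constants which do not depend on the iteration indices and may change from line to line. The notation $a_k\asymp b_k$ means $a_k/c\le b_k\le ca_k$. In this section $C$ is any closed convex set with nonempty interior.

**Lemma 1.**

*i) $T$ is bounded on some neighborhood of each point.*

*ii) $M$ is maximal monotone with domain $C$, and $S=M^{-1}(0)$ is closed and convex.*

*iii) $\bar x\in S$ if and only if $\langle v,\bar x-x\rangle\le0$ for all $(x,v)\in G(M)$.*

*Proof.* For (i) and (ii), see Chapters 20, 21 and 25 of [3]. Item (iii) follows from the maximal monotonicity of $M$. □

The next inequality is a standard consequence of local boundedness.

**Lemma 2.** *For each $(x,u)\in G(T)$ there is $c$ such that*

$$\|u'\|\le c\,\big(1+\|y\|+\langle u'-u,y-x\rangle\big)\qquad\forall (y,u')\in G(T).$$

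*Proof.* Let $m$ bound $T$ on the closed ball of center $x$ and radius $r>0$. Choose $h$ with $\|h\|\le r$ and $\langle u',h\rangle=r\|u'\|$, and choose $u''\in T(x+h)$. From $\langle u'-u'',y-x-h\rangle\ge0$ we get

$$r\|u'\|\le\langle u'-u,y-x\rangle+2m\|y-x\|+mr.$$

The first term on the right is nonnegative, and the result follows. □

For the rest of this section, $\dim\mathcal H<\infty$.

**Lemma 3.** *If $S$ is nonempty and bounded, then $(p,0)$ lies in the relative interior of $\operatorname{conv}G(M)$ for some $p$.*

*Proof.* Let $R$ be the convex hull of the range of $M$. If $0\notin\operatorname{int}R$, there is $d\ne0$ with $\langle v,d\rangle\le0$ for all $v\in R$. Lemma 1(iii) then gives $S+td\subseteq S$ for all $t\ge0$, which is impossible. So $0\in\operatorname{int}R$. The set $R$ is the image of $\operatorname{conv}G(M)$ under $(x,v)\mapsto v$, and linear maps send relative interiors of convex sets onto the relative interiors of their images (Theorem 6.6 of [14]). □

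**Definition 2.** *The pair $(T,C)$ splits along a subspace $V$ if $C+V=C$ and there are an operator $\hat T:V^\perp\to\mathcal P(V^\perp)$, a skew linear map $A:V\to V$ and a vector $b\in V$ such that*

$$T(y+d)=\hat T(y)+Ad+b\qquad\forall y\in V^\perp,\ d\in V.\tag{8}$$

*The pair is irreducible if it splits only along $\{0\}$.*

If $(T,C)$ splits along $V$, the problem is a product. Thus $\hat T$ is maximal monotone with nonempty values, $\hat C:=C\cap V^\perp$ has nonempty interior in $V^\perp$, and

$$S(T,C)=S(\hat T,\hat C)+\{d\in V:Ad+b=0\}.\tag{9}$$

If $(\hat T,\hat C)$ splits along $V'$, then $(T,C)$ splits along $V+V'$. Hence $(\hat T,\hat C)$ is irreducible when $V$ has the largest possible dimension.

To detect a splitting, let $L$ be the linear span of $G(M)-G(M)$, and put

$$K:=\{(d,e)\in\mathcal H\times\mathcal H:\ \langle e,h\rangle+\langle d,h'\rangle=0\ \ \forall(h,h')\in L\}.$$

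**Lemma 4.**

*i) $K$ is the graph of a linear map $A:V_0\to\mathcal H$, defined on a subspace $V_0$, and $\langle Ad,d\rangle\le0$ for all $d\in V_0$. If $\langle Ad,d\rangle=0$, then $M(x+d)=M(x)+Ad$ for all $x$.*

*ii) Let $\xi:[0,1]\to V_0$ be a nonzero solution of $\xi'=-A\xi$ such that $\|\xi(\cdot)\|$ is nonincreasing. Then $(T,C)$ is not irreducible.*

*Proof.* i) If $(0,e)\in K$, then $e$ is orthogonal to $C-C$, so $e=0$. Hence $K$ is a graph. Suppose that $\langle Ad,d\rangle\ge0$. For $(x,v),(x',v')\in G(M)$, the definition of $K$ gives

$$\langle v+Ad-v',x+d-x'\rangle=\langle v-v',x-x'\rangle+\langle Ad,d\rangle\ge0.$$

By maximality, $(x+d,v+Ad)\in G(M)$. Therefore $(d,Ad)\in L\cap K$, which implies $\langle Ad,d\rangle=0$. The same argument applies to $-d$, so $M(x+d)=M(x)+Ad$.

ii) The derivative of $\|\xi\|^2$ is $-2\langle A\xi,\xi\rangle$. It is nonnegative by (i), hence zero. The zeros of a semidefinite quadratic form constitute a subspace, so $\langle Ad,d\rangle=0$ on $V:=\operatorname{span}\xi([0,1])\ne\{0\}$. Since $A\xi=-\xi'$ takes values in $V$, the restriction of $A$ is a skew map of $V$ into itself. By (i), $C+V=C$.

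Fix $\bar x\in\operatorname{int}C$, $\bar u\in T(\bar x)$ and $d\in V$. The line $\bar x+\mathbb Rd$ lies in $\operatorname{int}C$, where $M=T$. So $\bar u+tAd\in T(\bar x+td)$ for all real $t$. For any $(y,u)\in G(T)$, the function

$$t\mapsto\langle u-\bar u-tAd,\ y-\bar x-td\rangle$$

is affine and nonnegative. Its slope therefore vanishes:

$$\langle u-\bar u,d\rangle+\langle Ad,y-\bar x\rangle=0.\tag{10}$$

By (10), the maximality argument of (i) applies to $T$ and gives $T(y+d)=T(y)+Ad$. For $y\in V^\perp$, (10) also shows that $P_Vu$ equals the fixed vector $b:=P_V\bar u-AP_V\bar x$. Thus (8) holds with $\hat T(y)=P_{V^\perp}T(y)$. □

## 3 The relaxed projection algorithm

From now on $\{\beta_k\}$ satisfies (6). For $y\in\mathcal H$, let $C(y)$ denote a set of the form

$$\{z\in\mathcal H:g(y)+\langle v,z-y\rangle\le0\},\qquad v\in\partial g(y),$$

with an arbitrary choice of $v$. It contains $C$. We call $y$ the *base point* of a projection onto $C(y)$.

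**Algorithm A** ([5])

**Initialization step:** Choose $\theta>0$ and $z^0\in\mathcal H$.

**Iterative step:** Start from $y=z^k$. As long as

$$g(y)>0\qquad\text{and}\qquad\frac{g(y)\,\|y-w\|}{g(y)-g(w)}>\theta\beta_k,$$

replace $y$ by $P_{C(y)}(y)$. Call the final point $y^k$. Choose $u^k\in T(y^k)$, define $\alpha_k$ by (4) and $x^{k+1}$ by (2), and set

$$z^{k+1}=P_{C(y^k)}(y^k-\alpha_ku^k).$$

We have omitted the stopping test of [5], which is met only at solutions. The inner loop is finite by Proposition 5(iii) of [5], whose proof uses only the assumptions on $g$ and the positivity of $\theta\beta_k$.

We will need to project the iterates onto a subspace, so we isolate the properties that survive this operation.

**Definition 3.** *A sequence $\{y^k\}$ with weights $\{\alpha_k\}$ is admissible for $(T,C)$ if there are $u^k\in T(y^k)$ such that, for all $k$,*

$$0<\alpha_k\le\beta_k,\qquad\alpha_k\|u^k\|\le\beta_k,\qquad\operatorname{dist}(y^k,C)\le\theta\beta_k,\tag{11}$$

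$$\|y^{k+1}-x\|\le\|y^k-\alpha_ku^k-x\|\qquad\forall x\in C.\tag{12}$$

*Its averages $x^k$ are defined by (2).*

**Proposition 1.** *Algorithm A generates an admissible sequence.*

*Proof.* The first two relations in (11) follow from (4). If $g(y)>0$ and $\lambda=g(y)/(g(y)-g(w))$, then $y+\lambda(w-y)\in C$ by convexity. So the exit test of the inner loop gives the third relation, as in Lemma 4 of [5]. Finally, (12) holds because all the projections are onto closed convex sets containing $C$. □

Items (i) and (ii) below are the usual estimates. In (iii), the error $\beta_k^2$ is replaced by a term proportional to the weight $\alpha_k$, whatever the growth of $T$.

**Proposition 2.** *Let $\{y^k\}$ be admissible. Fix $x\in C$, $u\in T(x)$ and $v\in u+N_C(x)$, and put $\Delta_k=\langle u^k-u,y^k-x\rangle\ge0$.*

*i) For $k\ge1$,*

$$\langle u,x^k-x\rangle\le\frac{\|y^0-x\|^2+\sum_{j<k}\alpha_j^2\|u^j\|^2}{2\sigma_k},\qquad\operatorname{dist}(x^k,C)\le\frac\theta{\sigma_k}\sum_{j<k}\alpha_j\beta_j.$$

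*ii) For all $k$,*

$$\|y^{k+1}-x\|^2\le\|y^k-x\|^2-2\alpha_k\langle v,y^k-x\rangle-2\alpha_k\Delta_k+c\beta_k^2.$$

*iii) For all sufficiently large $k$,*

$$\|y^{k+1}-x\|^2\le\|y^k-x\|^2-2\alpha_k\langle v,y^k-x\rangle-\alpha_k\Delta_k+c\,\alpha_k\beta_k(1+\|y^k\|).$$

*Proof.* Squaring (12) gives

$$\|y^{k+1}-x\|^2\le\|y^k-x\|^2-2\alpha_k\langle u,y^k-x\rangle-2\alpha_k\Delta_k+\alpha_k^2\|u^k\|^2.\tag{13}$$

Summation proves the first inequality in (i). The second follows from (11) and the convexity of $\operatorname{dist}(\cdot,C)$.

Since $v-u\in N_C(x)$,

$$\langle v-u,y^k-x\rangle\le\langle v-u,y^k-P_C(y^k)\rangle\le\theta\beta_k\|v-u\|.$$

So $u$ may be replaced by $v$ in the second term on the right of (13), at the cost of adding $c\alpha_k\beta_k$. Together with (11), this proves (ii). Moreover, (11) and Lemma 2 give

$$\alpha_k^2\|u^k\|^2\le\alpha_k\beta_k\|u^k\|\le c\,\alpha_k\beta_k(1+\|y^k\|+\Delta_k).$$

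This proves (iii) as soon as $c\beta_k\le1$. □

**Proposition 3.** *In Algorithm A, $\sigma_k\to\infty$, whether or not $S$ is empty.*

*Proof.* Suppose that $\sum\alpha_k<\infty$, and fix $x,u,v$ as in Proposition 2. By item (iii), for large $k$,

$$1+\|y^{k+1}-x\|^2+\alpha_k\Delta_k\le(1+c\alpha_k)(1+\|y^k-x\|^2).$$

Hence $\{y^k\}$ is bounded and $\sum\alpha_k\Delta_k<\infty$. By (4) and Lemma 2,

$$\beta_k\le\alpha_k(1+\|u^k\|)\le c\,\alpha_k(1+\|y^k\|+\Delta_k).\tag{14}$$

Thus $\sum\beta_k<\infty$, contrary to (6). □

## 4 Convergence analysis

We measure errors by a version of the restricted gap function of [13]. For a nonempty bounded set $D\subseteq C$, let

$$\operatorname{gap}_D(y):=\operatorname{dist}(y,C)+\sup\big\{\max\{0,\langle u,y-x\rangle\}:x\in D,\ u\in T(x)\big\}.$$

The main step in finite dimension is a converse of the triangle inequality: for an irreducible problem, the norm of the average controls the average of the norms. The proof first takes convex combinations over $G(M)$, in the spirit of Fitzpatrick [10]. It then rescales large iterates to obtain a differential equation, as in the stability method of Borkar and Meyn [6].

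**Proposition 4.** *Let $\dim\mathcal H<\infty$, let $C$ be closed and convex with nonempty interior, and let $(T,C)$ be irreducible. Let $\{y^k\}$ be admissible, with $\sigma_k\to\infty$.*

*i) For all $k\ge1$, $\ \sigma_k^{-1}\sum_{j<k}\alpha_j\|y^j\|\le c\,(1+\|x^k\|)$.*

*ii) If $S$ is nonempty and bounded, then $\{y^k\}$ is bounded.*

*Proof.* We may assume $\mathcal H\ne\{0\}$. Let $L,K,A,V_0$ be as in Lemma 4, and extend $A$ linearly to $\mathcal H$. Fix $(p,q)$ in the relative interior of $\operatorname{conv}G(M)$, and put

$$\delta_k:=\operatorname{dist}\big((\alpha_ky^k,\ y^k-y^{k+1}),\,K\big).$$

*Step 1: a decrease proportional to $\delta_k$.* There are $r>0$ and finitely many points $(x_i,v_i)\in G(M)$ whose convex hull contains $(p+h,q+h')$ for all $(h,h')\in L$ of norm at most $r$. Indeed, $\operatorname{conv}G(M)$ contains a simplex which is a relative neighborhood of $(p,q)$, and each of its vertices is a finite convex combination of points of $G(M)$.

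Apply Proposition 2(iii) to the points $(x_i,v_i)$, and combine the inequalities with weights that represent $(p+h,q+h')$. For large $k$ we obtain

$$\begin{aligned}\|y^{k+1}-p\|^2\le{}&\|y^k-p\|^2-2\alpha_k\langle q,y^k\rangle+c\,\alpha_k(1+\beta_k\|y^k\|)\\&-2\big(\langle h,y^k-y^{k+1}\rangle+\langle h',\alpha_ky^k\rangle\big).\end{aligned}$$

Neither $c$ nor the first index for which this holds depends on $(h,h')$. Since $K^\perp=\{(h',h):(h,h')\in L\}$, the largest value of the last parenthesis is $r\delta_k$. Hence

$$\|y^{k+1}-p\|^2\le\|y^k-p\|^2-2\alpha_k\langle q,y^k\rangle-2r\delta_k+c\,\alpha_k(1+\beta_k\|y^k\|).\tag{15}$$

*Step 2: a lower bound for sums of $\delta_k$.* Call $[m,n]$ a *window* if $1\le\sigma_n-\sigma_m\le3$, and write $Y=\max_{m\le j\le n}\|y^j\|$. We claim that there is $\kappa>0$ such that all windows with $m$ large satisfy

$$\sum_{j=m}^{n-1}\delta_j\ge\kappa Y-1.\tag{16}$$

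Otherwise there is a sequence of windows along which $m\to\infty$, $Y\to\infty$ and $\sum_{j=m}^{n-1}\delta_j=o(Y)$. Since $K$ is the graph of $A$ over $V_0$,

$$\alpha_j\operatorname{dist}(y^j,V_0)\le\delta_j,\qquad\|y^{j+1}-y^j+\alpha_jAy^j\|\le(1+\|A\|)\delta_j.\tag{17}$$

Therefore $\|y^{j+1}-e^{-\alpha_jA}y^j\|\le c(\delta_j+\alpha_j^2Y)$ for $m\le j<n$. With $t_j=\sigma_j-\sigma_m\in[0,3]$, it follows that

$$\max_{m\le j\le n}\|y^j-e^{-t_jA}y^m\|\le c\sum_{j=m}^{n-1}(\delta_j+\alpha_j^2Y)=o(Y),$$

where we used $\alpha_j\to0$. Pass to a subsequence of windows along which $y^m/Y\to\xi_0$, and put $\xi(t)=e^{-tA}\xi_0$. Then

$$\max_{m\le j\le n}\|y^j/Y-\xi(t_j)\|\to0.$$

The definition of $Y$ shows that $\xi_0\ne0$. Summing the first inequality in (17) and dividing by $Y$, we get in the limit $\int_0^1\operatorname{dist}(\xi(t),V_0)\,dt=0$. So $\xi([0,1])\subset V_0$. Finally, (15) gives

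$$\|y^l-p\|^2\le\|y^j-p\|^2+c(1+Y)\qquad(m\le j\le l\le n).$$

After division by $Y^2$, this shows that $\|\xi(\cdot)\|$ is nonincreasing on $[0,1]$. Lemma 4(ii) now contradicts irreducibility, and (16) is proved.

*Step 3: summation.* Sum (15) over a window and use (16) and $\beta_k\to0$. We find $k_0$ such that $\alpha_k\le1$ for $k\ge k_0$ and every window with $m\ge k_0$ satisfies

$$\|y^n-p\|^2+r\kappa Y\le\|y^m-p\|^2-2\Big\langle q,\sum_{j=m}^{n-1}\alpha_jy^j\Big\rangle+c.\tag{18}$$

If $\sigma_k-\sigma_{k_0}\ge1$, then $[k_0,k]$ can be cut into at most $\sigma_k$ consecutive windows. To do so, close each window as soon as its total weight reaches $1$, and attach the remainder to the last one. On each window, $\sum_{j=m}^{n-1}\alpha_j\|y^j\|\le3Y$. Adding the inequalities (18) gives

$$\sum_{j=k_0}^{k-1}\alpha_j\|y^j\|\le c\Big(1+\sigma_k+\Big\|\sum_{j=k_0}^{k-1}\alpha_jy^j\Big\|\Big).$$

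The finitely many omitted terms and values of $k$ only change the constant, so (i) follows.

For (ii), take $q=0$, as Lemma 3 allows. Cut $[k_0,\infty)$ into consecutive windows. By (18), $\|y^n-p\|$ can exceed $\|y^m-p\|$ only if $\|y^n\|\le Y\le c/(r\kappa)$. So the iterates at the endpoints of the windows are bounded, and then (18) bounds $Y$ uniformly. □

**Theorem 1.** *Let $\dim\mathcal H<\infty$, and run Algorithm A with stepsizes satisfying (6). Let $V$ be a subspace of largest dimension along which $(T,C)$ splits.*

*i) All cluster points of $\{x^k\}$ belong to $S$. In particular, $\|x^k\|\to\infty$ if $S=\emptyset$.*

*ii) If $S$ is nonempty and bounded, then $\{P_{V^\perp}y^k\}$ and $\{x^k\}$ are bounded, and $\operatorname{dist}(x^k,S)\to0$.*

*iii) If $S$ is nonempty and bounded and $\beta_k=(k+1)^{-a}$ with $0<a<1/2$, then $\operatorname{gap}_D(x^k)=O(k^{-a})$ for every nonempty bounded $D\subseteq C$.*

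*Proof.* We use the notation of Definition 2, and write

$$\hat y^k=P_{V^\perp}y^k,\qquad\hat x^k=P_{V^\perp}x^k,\qquad\hat u^k=P_{V^\perp}u^k\in\hat T(\hat y^k),\qquad d^k=P_Vy^k.$$

In (12), replace $x$ by $x+td$ with $d\in V$ and $t\in\mathbb R$. The difference between the squares of the two sides is affine in $t$ and does not change sign. Hence $y^{k+1}-(y^k-\alpha_ku^k)\in V^\perp$, that is,

$$d^{k+1}=d^k-\alpha_k(Ad^k+b).\tag{19}$$

The components in $V$ therefore cancel from the square of (12). Also, $\operatorname{dist}(\hat y^k,\hat C)=\operatorname{dist}(y^k,C)$. So $\{\hat y^k\}$ is admissible for the irreducible pair $(\hat T,\hat C)$, with the same weights. By Proposition 3, $\sigma_k\to\infty$.

Suppose that $b$ is not in the range of $A$. Then $S=\emptyset$ by (9), and there is $e\in\ker A$ with $\langle b,e\rangle=1$. By (19), $\langle y^k,e\rangle=\langle y^0,e\rangle-\sigma_k\to-\infty$. Hence $\|x^k\|\to\infty$, and the theorem holds.

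Otherwise, we translate the origin within $V$ so that $b=0$. Since $A$ is skew and $\alpha_k\|Ad^k\|\le\beta_k$,

$$\|d^{k+1}\|^2=\|d^k\|^2+\alpha_k^2\|Ad^k\|^2\le\|d^k\|^2+\|A\|\alpha_k\beta_k\|d^k\|.\tag{20}$$

Thus $\|d^{k+1}\|\le\|d^k\|+c\alpha_k\beta_k$. Summing (19) now gives

$$\|AP_Vx^k\|=\frac{\|d^0-d^k\|}{\sigma_k}\le c\rho_k,\qquad\rho_k:=\frac{1+\sum_{j<k}\alpha_j\beta_j}{\sigma_k}\to0.\tag{21}$$

i) Take $(x,v)\in G(\hat T+N_{\hat C})$. Sum Proposition 2(iii) for $\{\hat y^k\}$ and apply Proposition 4(i). For each $J$ there is a constant $c_J$ such that

$$\langle v,\hat x^k-x\rangle\le\frac c{\sigma_k}\Big(1+\sum_{j<k}\alpha_j\beta_j(1+\|\hat y^j\|)\Big)\le\frac{c_J}{\sigma_k}+c\,(1+\|\hat x^k\|)\sup_{j\ge J}\beta_j,$$

with $c$ independent of $J$. Let $k\to\infty$ along a subsequence on which $x^k\to\bar x$, and then let $J\to\infty$. Lemma 1(iii) gives $P_{V^\perp}\bar x\in S(\hat T,\hat C)$, and (21) gives $AP_V\bar x=0$. Hence $\bar x\in S$ by (9).

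ii) By (9), $A$ is invertible and $S(\hat T,\hat C)$ is nonempty and bounded. So $P_Vx^k\to0$ by (21), and $\{\hat y^k\}$ is bounded by Proposition 4(ii). Thus $\{x^k\}$ is bounded, and (i) gives $\operatorname{dist}(x^k,S)\to0$.

iii) The sequence $\{\hat u^k\}$ is bounded, by (ii) and the local boundedness of $\hat T$. For $x\in D$ and $u\in T(x)$, (8) gives

$$\langle u,x^k-x\rangle=\langle P_{V^\perp}u,\ \hat x^k-P_{V^\perp}x\rangle-\langle P_Vx,AP_Vx^k\rangle.$$

Proposition 2(i), applied to $\{\hat y^k\}$, and (21) yield $\operatorname{gap}_D(x^k)\le c\rho_k$.

If $d^0=0$, then $d^k=0$ for all $k$. So $\{u^k\}$ is bounded, $\alpha_k\asymp\beta_k$, and $\rho_k\asymp k^{1-2a}/k^{1-a}=k^{-a}$.

If $d^0\ne0$, then $\|d^k\|\ge\|d^0\|$ by (20), and $\max\{1,\|u^k\|\}\asymp\|Ad^k\|\asymp\|d^k\|$. The equality in (20) then gives $\|d^k\|^2\asymp B_k$. So $\alpha_k\asymp(k+1)^{-1/2}$ and $\rho_k\asymp k^{1/2-a}/k^{1/2}=k^{-a}$. □

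We turn to Hilbert spaces. Note that $s_k\to\infty$ under (6), because

$$s_k\ge\frac{\sum_{j<k}\beta_j}{\sqrt{B_k}}\qquad\text{and}\qquad B_k\le1+c\sum_{j<k}\beta_j.$$

In particular, (5) implies $\varepsilon_k\to0$. For the planar rotation of Section 1.1 we have $\sigma_k=s_k$. The next proof shows that no solvable problem gives $\sigma_k$ a smaller order.

**Theorem 2.** *Let $\mathcal H$ be any Hilbert space and $S\ne\emptyset$, and run Algorithm A with stepsizes satisfying (6).*

*i) $\operatorname{gap}_D(x^k)=O(\varepsilon_k)$ for every nonempty bounded $D\subseteq C$.*

*ii) If $\varepsilon_k\to0$, all weak cluster points of $\{x^k\}$ belong to $S$.*

*iii) If $\varepsilon_k\to0$ and the problem is stable, then $\{x^k\}$ is bounded. If in addition $S=\{x^*\}$, then $\{x^k\}$ converges weakly to $x^*$.*

*Proof.* i) Apply Proposition 2(ii) with $x\in S$, $v=0$ and a suitable $u\in T(x)$. With $r_k=\|y^k-x\|^2$, we get

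$$2\alpha_k\Delta_k\le r_k-r_{k+1}+c\beta_k^2.$$

Hence $\|y^k\|\le c\sqrt{B_k}$. Dividing by $\sqrt{B_k}$ and using $B_k\le B_{k+1}$, we also get

$$2\sum_{j<k}\frac{\alpha_j\Delta_j}{\sqrt{B_j}}\le r_0+c\sum_{j<k}\frac{\beta_j^2}{\sqrt{B_j}}=o(s_k),$$

because $\beta_j\to0$ and $s_k\to\infty$. Inequality (14), which uses only (4) and Lemma 2, gives

$$\frac{\beta_j}{\sqrt{B_j}}\le c\,\alpha_j+c\,\frac{\alpha_j\Delta_j}{\sqrt{B_j}}.$$

Therefore $s_k\le c\sigma_k+o(s_k)$, and so $s_k\le c\sigma_k$. Now (i) follows from Proposition 2(i) and (11).

ii) Summing Proposition 2(ii), we obtain for each $(x,v)\in G(M)$

$$\langle v,x^k-x\rangle\le cB_k/\sigma_k\le c\,\varepsilon_k.\tag{22}$$

Pass to the limit and apply Lemma 1(iii).

iii) By stability, the range of $M$ contains a ball centered at $0$. By (22), $\sup_k\langle v,x^k\rangle<\infty$ for every $v$ in this ball. The uniform boundedness principle shows that $\{x^k\}$ is bounded. The last assertion follows from (ii). □

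## 5 Sharpness of the stepsize conditions

Let $\mathcal H$ be the space of square summable complex sequences $y=(p,\zeta_0,\zeta_1,\zeta_2,\dots)$, regarded as a real Hilbert space. Define

$$T(y)=\big(\tfrac i2p,\ i\zeta_0,\ i\sqrt2\,\zeta_1,\ i\sqrt2\,\zeta_2,\dots\big),\tag{23}$$

$$g(y)=m(y)-\min\{2+\operatorname{Re}p,\ 10\},\qquad m(y)=\max\Big\{1,\ \sup_{n\ge1}2^{-n}|\zeta_n|\Big\}.\tag{24}$$

The operator $T$ is a skew linear isomorphism. The function $g$ is convex and $2$-Lipschitz, and $g(0)=-1$. For small $v$, the interior point $T^{-1}v$ solves VIP$(T-v,C)$, so the problem is stable. The origin is the only solution in $\operatorname{int}C$, and $S$ is convex, so $S=\{0\}$.

The coordinate $\zeta_0$ is free and fixes the order of $\alpha_k$. The coordinates $\zeta_1,\zeta_2,\dots$ rotate faster and reach the constraint one after another. The resulting projections always push $p$ in the same direction, which biases its average.

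**Theorem 3.** *Run Algorithm A on (23)–(24) from $z^0=(0,1,2^{-1},2^{-2},\dots)$, with any $\theta$, any Slater point and any choice of subgradients. Assume (6) and $\sum\beta_k^2=\infty$, and let $e=(-i,0,0,\dots)$. Then there is $c$ such that, for all large $k$,*

$$\varepsilon_k/c\ \le\ \langle e,x^k\rangle\ \le\ \|x^k\|\ \le\ c\,\varepsilon_k.$$

*In particular, $\{x^k\}$ converges weakly to the solution if and only if $\varepsilon_k\to0$.*

*Proof.* Let $D\subseteq C$ be a closed ball of center $0$ and radius $r>0$. Since $T$ is skew,

$$\operatorname{gap}_D(x^k)\ge r\|Tx^k\|\ge\tfrac r2\|x^k\|.$$

So the upper bound follows from Theorem 2(i). We prove the lower bound. The constants below depend neither on $k$ nor on the coordinate index $n$.

*Step 1: the effect of the projections.* Near any point, $m$ is the maximum of finitely many of the terms defining it. So every $v\in\partial g(y)$ has the form

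$$v=\Big(-\mu,\ 0,\ \big(\lambda_n2^{-n}\zeta_n/|\zeta_n|\big)_{n\ge1}\Big),\qquad\mu,\lambda_n\in[0,1].$$

Here $\mu=1$ if $\operatorname{Re}p<8$, and the term with index $n$ is zero, with $\lambda_n=0$, unless $2^{-n}|\zeta_n|=m(y)$.

We have $y^0=z^0$. Between $y^k$ and $y^{k+1}$ there are finitely many projections $q\mapsto q-\ell v$, where $\ell\ge0$ and $v$ is a subgradient at the base point $y$. In the first of them, $y=y^k$ and $q=y^k-\alpha_kTy^k$. In the others, $q=y$. We take $\ell=0$ if $q$ does not move. Projections onto sets containing $C$ do not increase the distance to $C$, so

$$\|\ell v\|\le\operatorname{dist}(q,C)\le(1+\theta)\beta_k.\tag{25}$$

If $\ell>0$, then $g(y)+\langle v,q-y\rangle>0$, and therefore

$$g(y)>-2\beta_k.\tag{26}$$

Let $F_k$ be the sum of $\ell\mu$ over all projections made in obtaining $y^k$ from $y^0$. This sequence is nondecreasing, and

$$p^{k+1}=(1-\tfrac i2\alpha_k)p^k+F_{k+1}-F_k.\tag{27}$$

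Put

$$E_k:=|\zeta_0^k|^2=\prod_{j<k}(1+\alpha_j^2),\qquad\Pi_k:=\prod_{j<k}\sqrt{1+2\alpha_j^2}\ \le\ E_k.$$

Fix $n\ge1$. For each projection, let $\gamma=\ell\lambda_n2^{-n}/|\zeta_n|$, evaluated at the base point, with $\gamma=0$ if $\lambda_n=0$. The coordinate $\zeta_n$ of the result is that of the base point multiplied by $1-\gamma-i\sqrt2\alpha_k$ for the first projection, and by $1-\gamma$ for the others.

If $\gamma>0$, then $|\zeta_n|\ge2^n$. Hence $\gamma\le4^{-n}\ell$, and $2^n\gamma\le\|\ell v\|\le c$ by (25). So there is $n_0$ such that $\gamma\le1$ for all projections when $n\ge n_0$. For these $n$,

$$2^{-n}\Pi_k(1-\Gamma_{n,k})\le|\zeta_n^k|\le2^{-n}\Pi_k,\tag{28}$$

where $\Gamma_{n,k}$ is the sum of the numbers $\gamma$ over the projections made in obtaining $y^k$. The upper bound also holds at the base points of all these projections.

*Step 2: the size of the iterates.* By (11), $g(y^k)\le2\theta\beta_k$. Thus $m(y^k)\le c$, that is, $|\zeta_n^k|\le c2^n$ for all $n\ge1$. Together with (28), this gives

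$$\sum_{n\ge1}|\zeta_n^k|^2\le c+c\sum_{n\ge n_0}\min\{4^n,4^{-n}E_k^2\}\le c_1E_k$$

for a constant $c_1$. Let $W_k=\|y^k\|^2-E_k$. From (12) with $x=0$,

$$W_{k+1}\le(1+\tfrac14\alpha_k^2)W_k+2c_1\alpha_k^2E_k.$$

Choose $c_2\ge W_0$ with $c_2/4+2c_1\le c_2$. Since $E_0=1$ and $E_{k+1}=(1+\alpha_k^2)E_k$, induction gives $W_k\le c_2E_k$. Hence $1\le E_k\le\|Ty^k\|^2\le cE_k$, and

$$E_{k+1}-E_k=\alpha_k^2E_k\asymp\beta_k^2.$$

Consequently,

$$E_k\asymp B_k,\qquad\alpha_k\asymp\frac{\beta_k}{\sqrt{B_k}},\qquad\sigma_k\asymp s_k,\qquad|p^k|\le c\sqrt{B_k}.\tag{29}$$

Furthermore, $\sum\alpha_k^4\le c\sum\beta_k^2/(B_kB_{k+1})<\infty$, and

$$\frac{\Pi_k^2}{E_k^2}=\prod_{j<k}\Big(1-\frac{\alpha_j^4}{(1+\alpha_j^2)^2}\Big).$$

It follows that $\Pi_k\asymp B_k\to\infty$.

*Step 3: a lower bound for $F_k$.* Let $j_n$ be the first index with $\Pi_{j_n}\ge6\cdot4^n$, and $k_n$ the last index with $\Pi_{k_n}\le8\cdot4^n$. Since $\Pi_{k+1}/\Pi_k\to1$, we have $j_n<k_n$ for large $n$, and

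$$\Pi_{k_n}/\Pi_{j_n}\to4/3.\tag{30}$$

We claim that $F_{k_n}\ge4^n/2$ for all large $n$.

Consider a projection between $y^k$ and $y^{k+1}$, with $k<k_n$, for which $\gamma>0$. Its base point satisfies

$$1\le m(y)=2^{-n}|\zeta_n|\le4^{-n}\Pi_{k+1}\le8.$$

In particular $\Pi_{k+1}\ge4^n$, which forces $\beta_k\le1/2$ when $n$ is large. By (26),

$$\min\{2+\operatorname{Re}p,\,10\}=m(y)-g(y)<9.$$

So $\mu=1$ for this projection. Therefore $\Gamma_{n,j}\le4^{-n}F_j$ for all $j\le k_n$.

Suppose that $F_{k_n}<4^n/2$, with $n$ large. For $j_n\le j\le k_n$, (28) gives $m(y^j)\ge3$, and hence

$$\operatorname{Re}p^j\ge m(y^j)-2-g(y^j)\ge1-2\theta\beta_j\ge\tfrac12.$$

The imaginary part of (27) is $\operatorname{Im}p^{j+1}=\operatorname{Im}p^j-\frac12\alpha_j\operatorname{Re}p^j$. On this range of indices $B_j\asymp4^n$, so (29) yields

$$\sum_{j=j_n}^{k_n-1}\alpha_j\le4\big(|p^{j_n}|+|p^{k_n}|\big)\le c2^n,\qquad\alpha_j\le c2^{-n}\beta_j.$$

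Thus

$$\log\frac{\Pi_{k_n}}{\Pi_{j_n}}\le\sum_{j=j_n}^{k_n-1}\alpha_j^2\le c\sup_{j\ge j_n}\beta_j.$$

For large $n$ this contradicts (30), which proves the claim. If $k_n\le k\le k_{n+1}$, then $\Pi_k\le32\cdot4^n$. Hence $F_k\ge\Pi_k/64\ge B_k/c$ for all large $k$.

*Step 4: the average.* Sum the real part of (27). Since $p^0=0$ and $\langle e,y\rangle=-\operatorname{Im}p$,

$$\langle e,x^k\rangle=\frac{2(F_k-\operatorname{Re}p^k)}{\sigma_k}.$$

By Step 3, (29) and $B_k\to\infty$, this is at least $B_k/(cs_k)$ for large $k$. □

For $\beta_k=(k+1)^{-1/4}$, the averages in Theorem 3 are bounded and none of their weak cluster points is a solution. For smaller positive exponents, $\|x^k\|\to\infty$. In contrast, by Theorem 1, the algorithm converges for all these exponents on every finite dimensional truncation of (23)–(24).

It remains to show that square summability is needed when stability is dropped.

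**Proposition 5.** *Assume (6) and $\sum\beta_k^2=\infty$. There are problems with bounded linear monotone operators and Lipschitz functions $g$, together with starting points, such that:*

*i) $\mathcal H=\mathbb R^3$, $S\ne\emptyset$ and $\|x^k\|\to\infty$;*

*ii) $\mathcal H$ is infinite dimensional, $S=\{0\}$ and $\{x^k\}$ is unbounded.*

*Proof.* Let $\mathcal H=\mathbb C\times\mathcal H_1$, where $\mathcal H_1$ is $\mathbb R$ or the real space $\ell^2$. Fix a unit vector $h\in\mathcal H_1$ with positive coordinates $h_n$, and put $\bar\beta=\sup_k\beta_k$. Let $\Lambda$ be diagonal, with entries $0\le\lambda_n\le\min\{1,1/\bar\beta\}$. Define

$$T(\zeta,t)=(i\zeta,\Lambda t),\qquad g(\zeta,t)=|\zeta|-1-\langle h,t\rangle,\qquad z^0=(1,0).$$

The origin is both a solution and a Slater point, and $y^0=z^0$.

We first show by induction that all base points satisfy $t\ge0$ and $|\zeta|\ge1$. At such a point the subgradient is $v=(\zeta/|\zeta|,-h)$. The step along $-T$ preserves both inequalities. A projection $q\mapsto q-\ell v$ with $\ell>0$ increases $t$ and ends on the boundary of the halfspace. There $g\ge0$, so $|\zeta|\ge1+\langle h,t\rangle\ge1$.

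Let $F_k$ be the sum of the numbers $\ell$ used in obtaining $y^k$. Then $t^{k+1}=(I-\alpha_k\Lambda)t^k+(F_{k+1}-F_k)h$, which gives

$$(1-\lambda_n\sigma_k)F_kh_n\le t_n^k\le F_kh_n.\tag{31}$$

Also,

$$|\zeta^{k+1}|\ge|\zeta^k|+\sqrt{1+\alpha_k^2}-1-(F_{k+1}-F_k),\qquad|\zeta^k|\le1+F_k+2\theta\bar\beta,\tag{32}$$

where the second inequality follows from (11) and (31). By (13) with $x=u=0$, we have $\|y^k\|^2\le B_k$. Since $\|T\|\le1$, this gives $\alpha_k\ge\beta_k/\sqrt{B_k}$, and in particular $\sigma_k\ge s_k$. Now (32) implies

$$F_k\ge\varphi_k-\theta\bar\beta,\qquad\varphi_k:=\frac12\sum_{j<k}\Big(\sqrt{1+\beta_j^2/B_j}-1\Big).$$

We have $\varphi_k\to\infty$, because $\sum_{j<k}\beta_j^2/B_j\ge\log B_k$. For $k>J$,

$$\bar\varphi_k:=\frac1{\sigma_k}\sum_{j<k}\alpha_j\varphi_j\ge\varphi_J\Big(1-\frac1{s_k}\sum_{j<J}\beta_j\Big).$$

So $\bar\varphi_k\to\infty$, uniformly in $\Lambda$, $\theta$ and $w$.

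i) Take $\mathcal H_1=\mathbb R$ and $\Lambda=0$. Then $t^k=F_k\to\infty$, and hence $\|x^k\|\to\infty$.

ii) Take $\mathcal H_1=\ell^2$. Choose indices $k_n$ such that $\bar\varphi_{k_n}\ge n/h_n$ for every allowed $\Lambda$. Then choose the entries $\lambda_n$ positive and so small that $\lambda_n\sum_{j<k_n}\beta_j\le1/2$. By (31), the coordinate $t_n$ of $x^{k_n}$ is at least $(n-\theta\bar\beta)/2$. So $\{x^k\}$ is unbounded. Since $T$ is injective, $0\in\operatorname{int}C$ and $S$ is convex, we have $S=\{0\}$. □

**Remark 1.** For nonincreasing stepsizes satisfying (6), the condition $\varepsilon_k\to0$ is equivalent to

$$\beta_k^2\sum_{j<k}\beta_j^2\to0.$$

Indeed, $(B_k-1)/s_k$ is a weighted average of the numbers $\beta_j\sqrt{B_j}$, so $\beta_k\sqrt{B_k}\to0$ implies $\varepsilon_k\to0$. Conversely, $\beta_ks_k\le\sum_{j<k}\beta_j^2/\sqrt{B_j}\le c\sqrt{B_k}$, which gives $\beta_k\sqrt{B_k}\le c\,\varepsilon_k$.

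**Remark 2.** Theorems 1–3 also hold for the exact projection method (1), (2), (4), started in $C$. Its iterates are admissible, so the proofs of Theorems 1 and 2 apply without change.

In Theorem 3 there is then one projection per iteration. It has the form $y^{k+1}=q-\ell v$ with $v\in\partial g(y^{k+1})$, and $g(y^{k+1})=0$ if $\ell>0$. Taking $y^{k+1}$ as the base point, we have

$$\zeta_n^{k+1}=\frac{1-i\sqrt2\alpha_k}{1+\gamma}\,\zeta_n^k.$$

Since $1-\gamma\le1/(1+\gamma)\le1$, relations (25)–(28) and the rest of the proof remain valid. Thus the threshold $1/4$ is not caused by the use of halfspaces.
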